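# The optimal convergence order of line search methods for strongly convex functions with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast an iteration $x_{k+1}=x_k+\alpha_kd_k$ can converge when its direction may use all function and gradient values found so far and its line search is arbitrary. The setting is exact arithmetic, a fixed dimension $n\ge2$, and strongly convex functions with Lipschitz gradient and Lipschitz Hessian, the constants being known. Let $\tau_m$ be the positive root of $t^m=t^{m-1}+1$. (i) If the line search uses only function values, the optimal order per iteration is exactly $\tau_n$. (ii) If it also uses gradients, the optimal order is exactly $\tau_{n-1}$. (iii) A conjugate direction algorithm attains these orders with two function values and, respectively, one or two gradients per iteration. No independence assumption on its directions is needed. (iv) The matching lower bounds allow randomization, non-descent steps and unlimited evaluations on each search line. (v) Function values off the line are worth more. With one gradient and $q$ freely placed values per iteration, $1\le q\le n/100$, the optimal deterministic order lies between $\tau_{n-\lfloor\sqrt{qn}\rfloor}$ and $\tau_{n-\lceil5\sqrt{qn}\rceil}$. For $n\ge8$, a single such value gives a higher order than any line search method.

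**Keywords** Line search · Function value information · Conjugate directions · Optimal order of convergence · Lower bounds

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge2,\tag{1.1}$$

and write $g=\nabla f$ and $g_k=g(x_k)$. A line search method for (1.1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\ldots.\tag{1.2}$$

For example, the Polak–Ribière–Polyak (PRP) method takes $d_k=-g_k+\beta_kd_{k-1}$ with $\beta_k=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2$.

Two ways of improving such methods have been widely studied. One puts function values into the direction, usually through a modified secant equation (Zhang et al. 1999; Wei et al. 2006). The other changes the line search. The search of Grippo and Lucidi (1997) evaluates gradients at trial points, whereas the non-descent search of Zhou and Li (2014) needs only function values there.

Yuan et al. (2021) combine the two ideas. They use the Zhou–Li search and add $\rho_{k-1}s_{k-1}/\|s_{k-1}\|^2$ to the gradient difference in the PRP formula, where

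$$s_{k-1}=x_k-x_{k-1},\qquad \rho_{k-1}=2[f(x_{k-1})-f(x_k)]+(g_k+g_{k-1})^Ts_{k-1}.$$

They obtain global and R-linear convergence. Their work raises a general question: what is the fastest convergence that any use of function values and any line search can deliver?

Earlier superlinear results concern particular algorithms. Restarted conjugate gradient methods converge $n$-step quadratically, which gives order $2^{1/n}$ (Cohen 1972). The same order is known for a version with function value information (Li et al. 2015). The multivariate secant method has order at least $\tau_{n+1}$ if its steps stay uniformly linearly independent (Ortega and Rheinboldt 1970). Here and below,

$$\tau_m>1,\qquad \tau_m^m=\tau_m^{m-1}+1.\tag{1.3}$$

The numbers $\tau_m$ decrease with $m$, and $\log\tau_m\sim(\log m)/m$. Griewank et al. (2006) obtained the order $\tau_{n+1}$ for nonlinear systems without the independence assumption, using an update with adjoint information.

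For variable metric methods with exact line searches, estimates sharper than $n$-step quadratic convergence are known under extra conditions on the directions (Schuller and Stoer 1974; Ritter 1980). Powell (1984) discussed whether estimates such as

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|\,\|x_{k-n+1}-x^*\|),\tag{1.4}$$

which gives order $\tau_n$, hold without those conditions. Xu and Hu (2026) showed that (1.4) can fail for the BFGS method when $n=3$. Liu et al. (2026) showed that the Q-order of BFGS can equal one.

Limits on the order are classical for scalar equations (Brent et al. 1973), and for stationary and secant-type iterations for systems (Woźniakowski 1974; Jankowska 1979). To our knowledge, the optimal order of (1.2) with an unrestricted line search has not been determined.

We now fix the model. Given $0<\mu<L$ and $M>0$, let $\mathcal F$ be the class of $f\in C^2(\mathbb R^n)$ that satisfy

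$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|\tag{1.5}$$

everywhere and whose minimizer satisfies $\|x^*\|\le1$. A method starts at the origin and receives $f$ and $g$ at every iterate. At iteration $k$ it chooses $d_k\ne0$, receives information on the line $\Gamma_k=x_k+\mathbb Rd_k$, and then chooses any real $\alpha_k$.

- A method of **type 1** receives the restriction of $f$ to all of $\Gamma_k$.
- A method of **type 2** receives the restrictions of $f$ and $g$ to all of $\Gamma_k$.

Each choice may be any Borel function of all earlier information, of $n,\mu,L,M$, and of random bits independent of $f$. Type 1 covers exact, Armijo and Goldstein searches, and the method of Yuan et al. (2021). Type 2 also covers Wolfe and Grippo–Lucidi searches in which all trial gradients are kept.

A method has *order* $t$ if, for every $f\in\mathcal F$, almost surely $\|x_k-x^*\|\le C\exp(-ct^k)$ for some $c,C>0$ and all $k$. Our results on $\mathcal F$ are the following.

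- The optimal order is exactly $\tau_n$ for type 1 and exactly $\tau_{n-1}$ for type 2 (Theorems 2.2 and 3.1).
- The optimal algorithm attains these values as Q-orders, and its type 1 version satisfies (1.4). This needs (1.5) only near the minimizer (Theorem 2.1).
- One probability distribution on $\mathcal F$ is hard for all methods, including randomized ones (Theorem 3.1).
- For deterministic methods with one gradient per iteration, $q$ function values placed anywhere lower the index $m$ in $\tau_m$ from $n$ by $\Theta(\sqrt{qn})$, provided $1\le q\le n/100$ (Theorems 4.1 and 4.2).

**Table 1** Orders per iteration

| | $n=2$ | $n=3$ | $n=4$ | $n=8$ | $n=10$ |
|---|---|---|---|---|---|
| $n$-step quadratic convergence | 1.414 | 1.260 | 1.189 | 1.091 | 1.072 |
| Secant order $\tau_{n+1}$ | 1.466 | 1.380 | 1.325 | 1.213 | 1.184 |
| Type 1, optimal | 1.618 | 1.466 | 1.380 | 1.232 | 1.197 |
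| Type 2, optimal | 2 | 1.618 | 1.466 | 1.255 | 1.213 |
| One value off the line, attained | 1.618 | 1.466 | 1.466 | 1.285 | 1.232 |

Section 2 gives the algorithm and its convergence properties. Section 3 proves that it is optimal. Section 4 treats function values off the search line, and Sect. 5 concludes.

## 2 Convergence properties

Fix a type $\nu\in\{1,2\}$, and put $m=n+1-\nu$ and $\tau=\tau_m$. For a parameter $K\ge2$, define

$$r_k=K^{-1-2\tau^{k+2n}},\qquad \sigma_k=r_{k+\nu-1},\qquad k\ge-n.\tag{2.1}$$

By (1.3),

$$r_k\le K^{-3},\quad r_{k+1}\le K^{-2}r_k\quad(k\ge-n),\qquad r_{k+1}=Kr_kr_{k-m+1}\quad(k\ge0).\tag{2.2}$$

In particular, $r_{k+1}=K\sigma_{k-n+1}r_k$ for $k\ge0$, and $r_k\le\sigma_j$ for $j<k$.

The number $r_k$ will be the size of the error at iteration $k$. The algorithm deliberately misses its estimate of $x^*$ by about $r_{k+1}$, in a direction that makes the next step nearly conjugate to the previous $n-1$ steps. Powell (1970) kept directions independent by inserting special iterations. The displacement used here costs no extra iteration.

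Below, $e_1,\ldots,e_n$ are the coordinate vectors and $\delta_{i,j}$ is the Kronecker symbol.

**Algorithm 1 (Displaced conjugate directions)**

**Step 1** Take a point $v$ with $\|g(v)\|\le r_0^2$. Let $B$ be the symmetric part of the matrix with columns $[g(v+r_0^2e_i)-g(v)]/r_0^2$. Let $u_{-n},\ldots,u_{-1}$ be orthonormal eigenvectors of $B$. Set $y_j=Bu_j$, $x_0=v+r_0B^{-1}u_{-n}$ and $k=0$.

**Step 2** Find $d_k$ from the $n$ equations

$$y_j^Td_k=-u_j^Tg_k+r_{k+1}\delta_{j,k-n+1},\qquad k-n\le j<k.\tag{2.3}$$

Set $u_k=d_k/\|d_k\|$.

**Step 3** Compute $\kappa_k=2[f(x_k+d_k)-f(x_k)-g_k^Td_k]/\|d_k\|^2$. Define

$$T_k(w)=w-\frac{u_k^Tg(w)}{\kappa_k}u_k.$$

**Step 4** Set $w_k=x_k$ if $\nu=1$, and $w_k=T_k(x_k)+r_{k+1}u_k$ if $\nu=2$. Set $x_{k+1}=T_k(w_k)$.

**Step 5** Set

$$y_k=\frac{g_{k+1}-g(w_k)}{u_k^T(x_{k+1}-w_k)}.$$

Increase $k$ by one and return to Step 2.

Each iteration uses two function values and $\nu$ new gradients, all on $\Gamma_k$.

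**Assumption A** We have $g(x^*)=0$, and (1.5) holds in a ball of radius $R$ about $x^*$. The point $v$ lies in this ball.

**Remark** In this section, constants in $O(\cdot)$ depend only on $n,\mu,L,M$, and not on $k$ or $K$. The phrase "$K$ large" means $K\ge K_0(n,\mu,L,M,R)$. The estimates below place every evaluation point within $O(r_0)$ of $x^*$, hence in the ball when $K$ is large.

We write

$$H=\nabla^2f(x^*),\qquad \xi_j(x)=u_j^TH(x-x^*),\qquad c_0=(2nL/\mu^3)^{1/2}.$$

**Lemma 2.1** *If $n$ unit vectors $u_j$ satisfy $|u_i^THu_j|\le\mu/(2n)$ for $i\ne j$, then $\|x\|\le c_0\max_j|u_j^THx|$ for all $x$.*

*Proof* Let $U$ have columns $u_j$. Gershgorin's theorem gives $U^THU\succeq(\mu/2)I$, so $U^TU\succeq(\mu/(2L))I$. Hence $\|U^THx\|\ge\mu(\mu/(2L))^{1/2}\|x\|$, and the claim follows. □

**Lemma 2.2** *Let Assumption A hold and let $K$ be large. Then Algorithm 1 is well defined, and for every $k\ge0$:*

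(a) *$\|y_j-Hu_j\|\le(2c_0+2)M\sigma_j$ for $k-n\le j<k$;*

(b) *$|u_i^THu_j|\le1/K$ for $k-n\le i<j<k$;*

(c) *$|\xi_{k-n}(x_k)-r_k|\le r_k/2$, and $|\xi_j(x_k)|\le r_k\sigma_j/\sigma_{k-n}$ for $k-n<j<k$.*

*Proof* By Lemma 2.1, statements (b) and (c) at an index $k$ imply

$$\frac{r_k}{2L}\le\|x_k-x^*\|\le2c_0r_k.\tag{2.4}$$

In Step 1, both $\|v-x^*\|$ and $\|B-H\|$ are $O(r_0^2)$. Thus $\xi_j(x_0)=r_0\delta_{j,-n}+O(r_0^2)$. Since $\sigma_j\ge r_0$ for $j<0$ and $\sigma_{-n}\le K^{-3}$, all three statements hold at $k=0$. Assume that they hold at $k$.

*The direction.* By (a), (b) and Lemma 2.1, the matrix of (2.3) has an inverse of norm $O(1)$. So $d_k$ exists and $\|d_k\|=O(r_k)$. Using (a) and $g_k=H(x_k-x^*)+O(r_k^2)$, we get

$$u_j^THd_k=-\xi_j(x_k)+r_{k+1}\delta_{j,k-n+1}+O(\sigma_jr_k),\qquad k-n\le j<k.\tag{2.5}$$

By (2.2), $r_{k+1}\le\sigma_{k-n}r_k/K$. Lemma 2.1 and (2.4) now give

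$$\|x_k+d_k-x^*\|=O(\sigma_{k-n}r_k),\qquad \|d_k\|\ge\frac{r_k}{4L}.\tag{2.6}$$

For $k-n<j<k$, each term on the right of (2.5) is $O(K^{-2}r_k)$. Therefore $u_j^THu_k=O(K^{-2})$, which proves (b) at $k+1$.

*Points near the line minimizer.* Let $x=x_k+\alpha d_k$ satisfy $\xi_k(x)=O(r_k^2)$. We have

$$\xi_k(x)=u_k^TH(x_k+d_k-x^*)+(\alpha-1)\|d_k\|u_k^THu_k,$$

so (2.6) gives $\alpha-1=O(\sigma_{k-n})$. For $k-n<j<k$, equation (2.5) yields

$$\xi_j(x)=(1-\alpha)\xi_j(x_k)+\alpha r_{k+1}\delta_{j,k-n+1}+O(\sigma_jr_k).$$

The first term is $O(\sigma_jr_k)$ by (c). Also $(\alpha-1)r_{k+1}=O(\sigma_{k-n+1}r_k)$, because $K\sigma_{k-n}\le1$. Hence

$$\xi_j(x)=r_{k+1}\delta_{j,k-n+1}+O(\sigma_jr_k),\qquad k-n<j<k.\tag{2.7}$$

*The line search.* Taylor's theorem gives $\kappa_k\ge\mu$ and $\kappa_k=u_k^THu_k+O(r_k)$. Moreover, $u_k^Tg(w)=\xi_k(w)+O(\|w-x^*\|^2)$. It follows that

$$\xi_k(T_k(w))=O(r_k\|w-x^*\|)\qquad\text{whenever }\|w-x^*\|=O(r_k).\tag{2.8}$$

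In particular, $\bar x=T_k(x_k)$ satisfies $\xi_k(\bar x)=O(r_k^2)$, and therefore satisfies (2.7).

*Case i:* $\nu=1$. Here $x_{k+1}=\bar x$ and $\sigma_k=r_k$, so $\xi_k(x_{k+1})=O(\sigma_kr_k)$.

*Case ii:* $\nu=2$. We have $r_k^2\le r_{k+1}/K$. By (2.7), $\xi_j(\bar x)=O(r_{k+1})$ for $k-n<j\le k$. Lemma 2.1 and (b) at $k+1$ show that $\bar x$, and hence $w_k$, is within $O(r_{k+1})$ of $x^*$. Now (2.8) gives $\xi_k(x_{k+1})=O(r_kr_{k+1})=O(\sigma_kr_k)$.

In this case both $\bar x$ and $x_{k+1}$ lie on $\Gamma_k$ and have $\xi_k=O(r_k^2)$. Their distance is therefore $O(r_{k+1}/K)$, so

$$r_{k+1}/2\le\|x_{k+1}-w_k\|\le2r_{k+1}.\tag{2.9}$$

In both cases (2.7) holds for $x=x_{k+1}$, and it also holds for $j=k$. Its error term is

$$O(\sigma_jr_k)=O(K^{-1})\,r_{k+1}\sigma_j/\sigma_{k+1-n}.$$

This proves (c) at $k+1$, and so (2.4) at $k+1$.

*The new secant pair.* By (2.4), and by (2.9) when $\nu=2$, the points $w_k$ and $x_{k+1}$ are distinct and lie within $(2c_0+2)\sigma_k$ of $x^*$. The vector $y_k$ is the average of $\nabla^2f(x)u_k$ over the segment joining them. This proves (a) at $k+1$. □

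**Theorem 2.1** *Let Assumption A hold and let $K$ be large. The iterates of Algorithm 1 satisfy (2.4). Consequently, for a constant $C_K$ independent of $k$,*

$$\|x_{k+1}-x^*\|\le C_K\|x_k-x^*\|^{\tau_m}\qquad(k\ge0),$$

$$\|x_{k+1}-x^*\|\le C_K\|x_k-x^*\|\,\|x_{k-m+1}-x^*\|\qquad(k\ge m-1).$$

*Proof* Combine (2.4) with (2.2) and the identity $Kr_{k+1}=(Kr_k)^{\tau}$. □

For a nonconvex $f$, the point $v$ can be supplied by any method that converges to a point $x^*$ as in Assumption A. On $\mathcal F$ we obtain a uniform global bound.

**Theorem 2.2** *For $\nu\in\{1,2\}$ there are a deterministic method of type $\nu$ and constants $c,C>0$, depending only on $n,\mu,L,M$, such that*

$$\|x_k-x^*\|\le C\exp(-c\,\tau_{n+1-\nu}^{\,k})\qquad\text{for all }f\in\mathcal F\text{ and }k\ge0.$$

*Proof* Fix a large $K$. Gradient steps with step size $1/L$ reach a point $v$ with $\|g(v)\|\le r_0^2$ in a number of iterations that is bounded on $\mathcal F$. Visit the $n+1$ further points of Step 1 as iterates, and continue with Algorithm 1. The bound follows from (2.4) after a bounded shift of the index. □

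## 3 Optimality among line search methods

The lower bounds rest on a classical principle: add a function that is invisible to the information received but moves the solution (Brent et al. 1973; Woźniakowski 1974). Here the perturbation has to be invisible on whole lines. We use the product of two affine functions, each vanishing on $n-1$ consecutive search lines.

Dividing $f$ by $(\mu+L)/2$, we assume $\mu<1<L$ in all lower bound proofs. Fix a smooth function $\chi$ that equals one on the closed unit ball and vanishes outside the ball of radius 2.

We will use the following estimate. If $\|\nabla^2F-I\|\le\zeta\le1/2$ everywhere and $z'$ minimizes $F$, then

$$\|z-z'-\nabla F(z)\|\le2\zeta\|\nabla F(z)\|\qquad\text{for all }z.\tag{3.1}$$

Indeed, $\nabla F(z)=\bar H(z-z')$ for an averaged Hessian $\bar H$, and $\|\bar H^{-1}-I\|\le2\zeta$.

**Lemma 3.1** *If $a_k\ge0$ and $a_k\le a_{k-1}+a_{k-m}+O(k)$ for large $k$, then $a_k=O(\tau_m^k)$.*

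*Proof* Put $A_k=\max_{0\le j\le k}a_j\tau_m^{-j}$. Since $\tau_m^{-1}+\tau_m^{-m}=1$, we have $A_k\le A_{k-1}+O(k\tau_m^{-k})$. These increments are summable. □

The next lemma uses the standard description of a Gaussian vector under adaptive linear observations (Traub et al. 1988).

**Lemma 3.2** *Let $P$ be uniform on the unit ball of a finite-dimensional Euclidean space. Finitely many linear maps of $P$ are observed in turn, each chosen measurably from the earlier observations. Let $\hat P$ be a unit vector determined measurably by the observations. Suppose that a Borel subset $E$ of the ball has two properties:*

(a) *if $P\in E$, all the maps used annihilate $\hat P$;*

(b) *if $P\in E$ and $P+t\hat P\in E$, then $|t|\le t_0$.*

*Then $\Pr(P\in E)\le Ct_0$, where $C$ depends only on the dimension.*

*Proof* The uniform density is at most a constant times the standard Gaussian density. It therefore suffices to treat a standard Gaussian $P$, extending the observation rules measurably if necessary.

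Let $W$ be the common kernel of the maps used. Given the observations, the projection of $P$ on $W^\perp$ is determined, and its projection on $W$ is standard Gaussian. This follows by induction on the number of observations, since orthogonal components of a standard Gaussian vector are independent.

If $\hat P\notin W$, the conditional probability of $E$ is zero by (a). Otherwise, condition also on the component of $P$ orthogonal to $\hat P$. The remaining coordinate is standard normal, and by (b) the event $E$ confines it to a set of diameter at most $t_0$. □

**Theorem 3.1** *There is a probability distribution on $\mathcal F\cap C^3(\mathbb R^n)$ with the following property. For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $n,\mu,L,M,\eta$, such that every method of type $\nu\in\{1,2\}$ satisfies*

$$\operatorname{dist}(x^*,\Gamma_k)\ge\exp(-C_\eta\,\tau_{n+1-\nu}^{\,k})\qquad\text{for all }k\ge0\tag{3.2}$$

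*with probability at least $1-\eta$. In particular, the same bound holds for $\|x_k-x^*\|$.*

*Proof* *The distribution.* Let $h_i=2^{-i}$ for $i\ge1$. Let $G_i$ consist of the points of $(h_i/\sqrt n)\mathbb Z^n$ of norm at most 2. Give the polynomials of degree at most two the Euclidean norm of their coefficients, and let $P_{i,a}$ be independent and uniform on the unit ball of this space. Set

$$f(x)=\frac12\|x\|^2+\omega\sum_{i\ge1}\frac{h_i^3}{i^2}\sum_{a\in G_i}(\chi P_{i,a})\Big(\frac{x-a}{h_i}\Big).\tag{3.3}$$

At each level $i$, the number of supports containing a given point is bounded in terms of $n$. Thus the series converges in $C^3$, and the perturbation has $C^3$ norm $O(\omega)$. Fix $\omega>0$ so small that, for all coefficients in the unit ball, $f\in\mathcal F$ and $\|\nabla^2f-I\|\le1/10$.

Deleting level $i$ moves the minimizer by $O(\omega h_i^2)$. Decreasing $\omega$, we make this at most $h_i/2$. Let $a_i\in G_i$ be nearest to the minimizer of the function with level $i$ deleted, with ties broken by a fixed rule. Then $a_i$ does not depend on the coefficients of level $i$, and

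$$\|x^*-a_i\|\le h_i\tag{3.4}$$

for all values of those coefficients.

*The hyperplanes.* Condition on the random bits of the method, and put $m=n+1-\nu$. Consecutive search lines meet, so any $n-1$ consecutive ones lie in a hyperplane. For $k\ge0$, choose measurably from these lines an affine function $\ell_k$ such that

$$\|\nabla\ell_k\|=1,\qquad \ell_k=0\ \text{ on }\Gamma_j\quad\text{for }\max\{0,k-n+2\}\le j\le k.$$

Also put $\Gamma_{-1}=\{x_0\}=\{0\}$, $\ell_{-1}(x)=e_1^Tx$ and $\ell_{-2}\equiv1$.

Define deterministic numbers $D_k$ as follows. Let $D_k=1$ for $k\le-2$. For $k\ge-1$, let $i=i(k)$ be the least integer with $h_i\le D_{k-m}/4$, and set

$$D_k=c_1\eta\,2^{-k-2}\,i^{-2}h_iD_{k-1}.\tag{3.5}$$

The constant $c_1\in(0,1]$ is chosen below. Note that

$$D_k\le\min\{h_i,D_{k-1}/4\},\qquad h_i\ge D_{k-m}/8\ge D_{k-1}/8.$$

For $k\ge-1$, let $E_k$ be the event

$$|\ell_j(x^*)|\ge D_j\quad(-2\le j<k),\qquad |\ell_k(x^*)|<D_k.$$

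We claim that $\Pr(E_k)\le\eta2^{-k-2}$.

Fix $k$, and write $i=i(k)$ and $h=h_i$. Condition on all levels other than $i$, which fixes $a=a_i$. Then condition on all coefficients of level $i$ except $P=P_{i,a}$.

The information received before $d_k$ is chosen amounts to finitely many adaptive linear observations of $P$; for $k=-1$ there are none. These observations determine the nonzero polynomial

$$P^\sharp(y)=\ell_{k-1}(a+hy)\,\ell_k(a+hy).$$

Put $\hat P=P^\sharp/\|P^\sharp\|$. Replacing $P$ by $P+t\hat P$ adds to $f$ the function

$$\theta\,\ell_{k-1}(x)\ell_k(x)\,\chi\Big(\frac{x-a}{h}\Big),\qquad \theta=\frac{t\omega h^3}{i^2\|P^\sharp\|}.\tag{3.6}$$

We check the two hypotheses of Lemma 3.2 for $E=E_k$.

*The perturbation is invisible.* By (3.4), the support of (3.6) lies within $3h$ of $x^*$. On $E_k$, each $\Gamma_j$ with $-1\le j\le k-m$ is at distance at least $D_{k-m}\ge4h$ from $x^*$. So it misses the support.

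Both $\ell_{k-1}$ and $\ell_k$ vanish at $x_k$ and on the search lines $\Gamma_j$ with $k-n+2\le j<k$. Hence (3.6) and its gradient vanish there.

*Case i:* $\nu=2$. Since $k-m=k-n+1$, this accounts for all the information received.

*Case ii:* $\nu=1$. What remains is $f$ on $\Gamma_{k-n+1}$ and $g$ at $x_{k-n+1}$, when that index is nonnegative. The function (3.6) vanishes on this line because $\ell_{k-1}$ does. The point $x_{k-n+1}$ lies on $\Gamma_{k-n}$, which misses the support.

This proves (a).

*The perturbation moves the minimizer across the hyperplane $\ell_k=0$.* Suppose that $P$ and $P+t\hat P$ both lie in $E_k$, with minimizers $z$ and $z'$. By (a), they give the same $\ell_{k-1}$ and $\ell_k$. Put $\lambda=|\ell_{k-1}(z)|\ge D_{k-1}$. By (3.4), the gradient of the second objective at $z$ is

$$p=\theta\big[\ell_{k-1}(z)\nabla\ell_k+\ell_k(z)\nabla\ell_{k-1}\big].$$

Since $|\ell_k(z)|\le\lambda/4$, we have $|\nabla\ell_k^Tp|\ge\frac34|\theta|\lambda$ and $\|p\|\le\frac54|\theta|\lambda$. Estimate (3.1) with $\zeta=1/10$ gives

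$$2D_k>|\ell_k(z)-\ell_k(z')|\ge|\theta|\lambda/2.\tag{3.7}$$

Next, $|\ell_k(a)|\le2h$ and $|\ell_{k-1}(a)|\le\lambda+h$, so $\|P^\sharp\|=O(h(\lambda+h))$. For constants $c_2,c_3>0$ depending only on $n$ and $\omega$, it follows that

$$|\theta|\lambda\ge c_2|t|\,i^{-2}h\,\frac{h\lambda}{h+\lambda}\ge c_3|t|\,i^{-2}hD_{k-1}.$$

By (3.5) and (3.7), hypothesis (b) holds with $t_0=4c_1\eta2^{-k-2}/c_3$. For $c_1$ small enough, Lemma 3.2 proves the claim.

*Conclusion.* With probability at least $1-\eta$, no $E_k$ occurs. Then $\operatorname{dist}(x^*,\Gamma_k)\ge|\ell_k(x^*)|\ge D_k$ for every $k\ge0$.

Let $b_k=\log(1/D_k)$. Since $i(k)=O(1+b_{k-m})$, equation (3.5) gives

$$b_k\le b_{k-1}+b_{k-m}+2\log(1+b_{k-m})+O(k)\qquad(k\ge1).$$

This first shows that $b_k$ grows at most geometrically. The logarithmic term is therefore $O(k)$, and Lemma 3.1 gives (3.2). □

**Corollary 3.1** *On $\mathcal F$, the largest order of a method of type $\nu$ is exactly $\tau_{n+1-\nu}$. The number of iterations needed to reach $\|x_k-x^*\|\le\varepsilon$, with probability at least $1/2$ for every $f\in\mathcal F$, is*

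$$\frac{\log\log(1/\varepsilon)}{\log\tau_{n+1-\nu}}+O(1)\qquad(\varepsilon\to0),$$

*where the last term depends only on $n,\mu,L,M$.*

*Proof* Theorem 2.2 gives both attainability statements. Theorem 3.1 with $\eta=1/4$, averaged over $f$, gives the lower bound on the number of iterations.

Letting $\eta\to0$ shows that (3.2) holds almost surely with some finite constant. By Fubini's theorem, for each method there is a fixed $f\in\mathcal F$ on which this happens for almost all random bits. This excludes every larger order. □

## 4 Function values off the search line

By Theorems 2.2 and 3.1, one trial value on the search line gives the same order as all values on that line. We now allow the trial points to lie elsewhere.

A *method with $q$ free values* starts at the origin and receives $f$ and $g$ at each iterate. In iteration $k$ it evaluates $f$ at up to $q$ further points, chosen adaptively anywhere in $\mathbb R^n$. It then chooses $x_{k+1}$.

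### 4.1 A faster method

**Theorem 4.1** *Let $2\le m\le n$ and*

$$(n-m+1)(n-m+2)\le2qm.\tag{4.1}$$

*Then a deterministic method with $q$ free values has order $\tau_m$ on $\mathcal F$. In particular, one may take $m=n-2$ if $q=1$ and $n\ge8$, and $m=n-\lfloor\sqrt{qn}\rfloor$ if $1\le q\le n/100$.*

*Proof* Gradient differences will supply the first $m-1$ columns of $H=\nabla^2f(x^*)$. Function values will supply the block that symmetry leaves undetermined.

Define $r_k$ by (2.1) with $\tau=\tau_m$, so that (2.2) holds. Constants in $O(\cdot)$ are again independent of $k$ and $K$. Let $p_0,p_1,\ldots$ run cyclically through $e_1,\ldots,e_{m-1}$. By (4.1), the set

$$\mathcal V=\{e_a+e_b:m\le a\le b\le n\}$$

can be split into $m$ groups of at most $q$ vectors. Use these groups cyclically. In iteration $k$, evaluate $f(x_k+r_ku)$ for each $u$ in the current group.

We maintain the estimate

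$$\|x_k-x^*-r_kp_k\|\le K^{-1/2}r_k.\tag{4.2}$$

To start, use gradient steps to find $v$ with $\|g(v)\|\le r_m$. Renumber the iterations and set $x_j=v+r_jp_j$ for $0\le j<m$. These points satisfy (4.2) when $K$ is large.

Suppose that (4.2) holds up to an index $k\ge m-1$. For $k-m+1\le j<k$, the vector $s_j=(x_j-x_{j+1})/r_j$ equals $p_j+O(K^{-1/2})$, and

$$(g_j-g_{j+1})/r_j=Hs_j+O(r_j).$$

Each $u\in\mathcal V$ was used in an iteration $j$ with $k-m+1\le j\le k$, and

$$2\big[f(x_j+r_ju)-f(x_j)-r_jg_j^Tu\big]/r_j^2=u^THu+O(r_j).$$

A symmetric matrix $B$ is determined by $Be_1,\ldots,Be_{m-1}$ and the numbers $u^TBu$, $u\in\mathcal V$. Thus, for large $K$, the linear map $B\mapsto((Bs_j)_j,(u^TBu)_u)$ on symmetric matrices has its smallest singular value bounded below independently of $k$ and $K$.

The symmetric least squares fit $B_k$ to the data above therefore satisfies $\|B_k-H\|=O(r_{k-m+1})$. Set

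$$x_{k+1}=x_k-B_k^{-1}g_k+r_{k+1}p_{k+1}.$$

Then

$$\|x_{k+1}-x^*-r_{k+1}p_{k+1}\|=O(r_kr_{k-m+1})=O(r_{k+1}/K).$$

This proves (4.2) at $k+1$, and hence the stated order.

For $q=1$ and $m=n-2$, condition (4.1) reads $n\ge8$. If $1\le q\le n/100$, then $10\le\sqrt{qn}\le n/10$. For $m=n-\lfloor\sqrt{qn}\rfloor$, the left side of (4.1) is then at most $1.32\,qn$ and the right side is at least $1.8\,qn$. □

### 4.2 A lower bound

Write $\operatorname{sv}_r(A)$ for the $r$-th largest singular value of a linear map $A$. Spaces of matrices carry the Frobenius norm. For a subspace $N\subset\mathbb R^n$, let $\operatorname{Sym}(N)$ be the space of symmetric matrices with range in $N$.

**Lemma 4.1** *There is $\gamma=\gamma(n)\in(0,1]$ with the following property. Let $V\subset N\subset\mathbb R^n$ have dimensions $t\ge1$ and $b$. Let $\mathcal Q\subset\operatorname{Sym}(N)$ be a subspace of codimension at most $c$, and let $r$ be an integer with $1\le r\le b-t/2-c/t$. Then, for some unit vector $v\in V$, the map $Q\mapsto Qv$ on $\mathcal Q$ has $\operatorname{sv}_r\ge\gamma$.*

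*Proof* The restrictions to $V$ of the matrices in $\mathcal Q$ form a space of dimension at least $tb-t(t-1)/2-c\ge tr$. So the map $Q\mapsto Qv$ has rank at least $r$ for some member $v$ of an orthonormal basis of $V$.

The maximum of $\operatorname{sv}_r$ over unit vectors $v\in V$ is thus a positive continuous function of $(V,N,\mathcal Q)$. For fixed dimensions these triples form a compact set, and there are finitely many choices of dimensions. □

**Theorem 4.2** *Let $1\le q\le n/100$ and $m=n-\lceil5\sqrt{qn}\rceil$. For every deterministic method with $q$ free values there is $f\in\mathcal F\cap C^3(\mathbb R^n)$ such that*

$$\|x_k-x^*\|\ge\exp(-C\tau_m^k)\qquad\text{for all }k\ge0,$$

*where $C$ depends only on $n,q,\mu,L,M$.*

*Proof* Put $w=m-1$, $t=\lceil\sqrt{qn}\rceil$ and $s=t+q+2$. Since $\sqrt{qn}\ge10$ and $q\le\sqrt{qn}/10$,

$$2s-1+\frac t2+\frac{qn}{t}\le3.7\sqrt{qn}+5.5\le n-w+1.\tag{4.3}$$

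Let $Z_0=\{x_0\}$. For $k\ge1$, let $Z_k$ consist of $x_k$ and the free points of iteration $k-1$. Let $J_k=\{j\ge0:k-w<j\le k\}$, and define

$$N_k=\{x_j-x_k:j\in J_k\}^\perp,$$

$$\mathcal Q_k=\{Q\in\operatorname{Sym}(N_k):(p-x_k)^TQ(p-x_k)=0\text{ for all }p\in Z_j,\ j\in J_k\}.$$

Then $\dim N_k\ge n-w+1$, and $\mathcal Q_k$ has codimension at most $qn$ in $\operatorname{Sym}(N_k)$. Let $A_k(z)$ be the map $Q\mapsto Q(z-x_k)$ on $\mathcal Q_k$.

For a small $\omega>0$, set $D_k=1/4$ for $k\le0$, and

$$\theta_k=\omega2^{-k}D_kD_{k-w},\qquad D_{k+1}=\gamma\theta_k/8\qquad(k\ge0).$$

Constants in $O(\cdot)$ below are independent of $k$ and $\omega$. We construct smooth functions $f_k$ with $\|f_{k+1}-f_k\|_{C^3}=O(\omega2^{-k})$, whose minimizers $z_k$ satisfy

$$\operatorname{sv}_s(A_k(z_k))\ge D_k,\qquad \operatorname{dist}(z_k,Z_k)\ge2D_k,\qquad \|z_{k+1}-z_k\|\le2^{-k-1}D_k.\tag{4.4}$$

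The last two bounds imply $\operatorname{dist}(z_k,Z_j)\ge D_j$ for $j\le k$.

Start with $f_0(x)=\frac12\|x-e_1/2\|^2$. All $n$ singular values of $A_0(z_0)$ are at least $1/\sqrt8$, so the first two bounds hold at $k=0$. Given $f_k$, use it to answer the query at $x_k$ and the free queries of iteration $k$. This determines $Z_{k+1}$.

*Choice of a perturbation.* Restrict $A_k(z_k)$ to those $Q$ for which $(p-x_k)^TQ(p-x_k)=0$ also at the new free points $p$. By interlacing, the restricted map has $\operatorname{sv}_{s-q}\ge D_k$. Its leading $s-q$ left singular vectors span a subspace of $N_k$.

In this subspace choose a subspace $V$ of dimension $t$ that is orthogonal to both $x_{k+1}-x_k$ and $z_k-x_k$. Then $V\subset N_{k+1}$. By (4.3) and Lemma 4.1, some unit vector $v\in V$ satisfies

$$\operatorname{sv}_{2s-1}\big(\mathcal Q_{k+1}\ni Q'\mapsto Q'v\big)\ge\gamma.\tag{4.5}$$

There is a matrix $Q$ in the restricted domain with $Q(z_k-x_k)=v$ and $\|Q\|\le1/D_k$. Since $v\perp z_k-x_k$,

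$$\psi(x):=\tfrac12(x-x_k)^TQ(x-x_k)=v^T(x-z_k)+\tfrac12(x-z_k)^TQ(x-z_k).$$

Put $h=D_{k-w}/3$ and $\varphi(x)=\psi(x)\chi((x-z_k)/h)$.

The support of $\varphi$ misses $Z_j$ for $j\le k-w$. At the remaining points already evaluated, $\psi$ vanishes, and at the iterates among them $\nabla\psi$ vanishes too. So adding a multiple of $\varphi$ changes no answer given so far. Since $D_k\le3h\le1$, we also have $\|\varphi\|_{C^3}=O(1/(hD_k))$.

*Choice of its size.* Consider the $q+3$ functions

$$f_k-i\theta_k\varphi,\qquad i=0,\ldots,q+2.$$

Each differs from $f_k$ by $O(\omega2^{-k})$ in $C^3$, so its Hessian is $I+O(\omega)$. By (3.1), their minimizers satisfy

$$z^{(i)}=z_k+i\theta_kv+O(\omega\theta_k).$$

For small $\omega$ and $i\ne i'$, this and (4.5) give

$$\|z^{(i)}-z^{(i')}\|\ge\frac{\theta_k}2,\qquad \operatorname{sv}_{2s-1}\big(A_{k+1}(z^{(i)})-A_{k+1}(z^{(i')})\big)\ge\frac{\gamma\theta_k}2.$$

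Weyl's inequality states that $\operatorname{sv}_{2s-1}(A-A')\le\operatorname{sv}_s(A)+\operatorname{sv}_s(A')$. Hence at most one index $i$ has $\operatorname{sv}_s(A_{k+1}(z^{(i)}))<D_{k+1}$. Each of the at most $q+1$ points of $Z_{k+1}$ is at distance less than $2D_{k+1}$ from at most one $z^{(i)}$.

At least one index is therefore not excluded. Take the corresponding function as $f_{k+1}$. The first two bounds in (4.4) hold at $k+1$. The third holds because $\|z_{k+1}-z_k\|=O(\omega2^{-k}D_k)$ and $\omega$ is small.

*The limit.* For small $\omega$, the functions $f_k$ converge to some $f\in\mathcal F\cap C^3(\mathbb R^n)$ that agrees with all the answers. Its minimizer is $x^*=\lim z_k$, so $\|x_k-x^*\|\ge D_k$. Lemma 3.1, applied to $\log(1/D_k)$, completes the proof. □

## 5 Conclusion

For strongly convex functions with Lipschitz gradient and Lipschitz Hessian, the optimal order of a line search method is $\tau_n$ when the search uses function values, and $\tau_{n-1}$ when it also uses gradients. No modified secant equation, non-descent rule or randomization improves these orders. Function values can improve them if they are taken off the line. For $n\ge8$, one such value per iteration does better than complete knowledge of $f$ and $g$ along every search line.

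The results describe high accuracy in a fixed dimension, and their constants depend on that dimension. The algorithms store $O(n^2)$ numbers, need a sufficiently large parameter $K$, and have not been tested numerically. The hard functions are $C^3$, and we make no optimality claim for smoother classes. In Sect. 4, the sharp constant in front of $\sqrt{qn}$ and a lower bound for randomized methods remain open.
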